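\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ones}{{\bf 1}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\be}{{\bm e}}
\newcommand{\bff}{{\bm f}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bh}{{\bm h}}
\newcommand{\by}{{\bm y}}
\newcommand{\bnu}{{\bm\nu}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Component-wise conditioning of the square root of an undirected graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be the Laplacian of a connected undirected graph with $n$ nodes and arbitrary positive weights. The relative sensitivity of each entry of $A^{1/2}$ to relative perturbations of the weights is studied. The theory of triplet representations bounds the amplification factor by $2n-1$. It is shown that the worst case is in fact $\frac32\ln n+O(\ln\ln n)$, and $(1+\alpha)\ln n+O(\ln\ln n)$ for $A^\alpha$ with fixed $0<\alpha<1$. Linear growth returns if nonsingular symmetric M-matrices, or nonsymmetric perturbations, are admitted. The proof uses the fact that each off-diagonal entry of $A^{1/2}$ is determined, within a factor $O(n^{3/2})$, by an effective resistance. As a further consequence, all the entries of the square root of such a Laplacian can be computed with relative error $\eps$ in $O(n^\omega\log(n/\eps))$ operations, whatever the weights, where $O(n^\omega)$ is the cost of an exact product of integer matrices.
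\end{abstract}

\section{Introduction}\label{sec:intro}

The matrices $sI-B$, where $B$ has nonnegative entries and spectral radius at most $s$, are known as M-matrices \cite[Ch.~6]{bp}. A familiar singular example is the Laplacian of a weighted graph. Its square root and its other fractional powers are again Laplacians, and they are used to model nonlocal diffusion on networks \cite{bbds}.

From the norm-wise point of view, singularity is the worst situation for the square root, since an error $\eps$ in the zero eigenvalue becomes an error $\eps^{1/2}$. The picture changes when the $n\times n$ M-matrix $A$ is given by a {\em triplet} $(P,\bu,\bv)$. Here $P\ge0$ is the off-diagonal part of $-A$, and the vectors $\bu>0$, $\bv\ge0$ satisfy $A\bu=\bv$. If $A$ is nonsingular and $\wt A$ has a triplet $(\wt P,\bu,\wt\bv)$ with
\begin{equation}\label{eq:pert}
e^{-\eps}P\le\wt P\le e^{\eps}P,\qquad e^{-\eps}\bv\le\wt\bv\le e^{\eps}\bv,
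\end{equation}
then, entry by entry (see \cite{axy} and \cite[Sec.~2.2]{toolbox}),
\begin{equation}\label{eq:classic}
e^{-(2n-1)\eps}A^{-1}\le\wt A^{-1}\le e^{(2n-1)\eps}A^{-1}.
\end{equation}
Thus the amplification factor is governed by the order of the matrix, and not by its condition number.

Bini, Iannazzo, Meini and Meng \cite{bimm} have brought triplets to the square root. They prove that $A^{1/2}$ has a triplet whenever $A$ has one, and they design versions of Cyclic Reduction and of the Incremental Newton iteration whose steps avoid cancellation; see also \cite{bimm2,toolbox}. The off-diagonal entries of $-A^{1/2}$ are integrals, with a positive weight, of entries of $(tI+A)^{-1}$. Hence the factor $2n-1$ of \eqref{eq:classic} carries over to the square root. We know of no bound of smaller order, even for Laplacians.

Here we ask whether this loss really occurs for undirected networks. If every weight of an undirected graph is known with relative error $\eps$, how well is each entry of the square root of its Laplacian determined?

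The answer is exponentially better than \eqref{eq:classic} suggests. The supremum of the amplification factor, over all connected undirected graphs with $n$ nodes, all positive weights and all entries, is
\[
\tfrac32\ln n+O(\ln\ln n).
\]
The upper bound (Corollary \ref{cor:main}) is explicit and also covers large perturbations. For instance, it is less than $29$ for $n\le10^6$. The matching lower bound is Theorem \ref{thm:lower}. For $A^\alpha$, $0<\alpha<1$, the constant $\frac32$ becomes $1+\alpha$. Singularity is an advantage here, since nonsingular symmetric M-matrices can have an amplification factor close to $2n$.

Two facts explain the result. First, if $R_{ij}$ is the effective resistance between the nodes $i\ne j$, then
\begin{equation}\label{eq:intro}
\frac{8}{3\pi}\,n^{-3/2}R_{ij}^{-1/2}\le-(A^{1/2})_{ij}\le\frac4\pi\,R_{ij}^{-1/2}.
\end{equation}
Second, the condition number of an entry is at most, to leading order, the logarithm of the factor by which the entry falls short of this upper bound. The second fact holds for all symmetric irreducible M-matrices under symmetric perturbations (Theorem \ref{thm:main}).

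The lower bound in \eqref{eq:intro} also has an algorithmic use. For undirected Laplacians it allows one to obtain component-wise accuracy from norm-wise approximations, and therefore to use fast matrix multiplication (Theorem \ref{thm:alg}). In comparison, each step of the iterations in \cite{bimm,bimm2} has cubic cost, and the component-wise inversion of symmetric M-matrices with floating-point entries is at least as hard as the all-pairs shortest paths problem \cite[Thm.~1.2]{gy}.

Some earlier results are close to ours. Ye \cite{ye} shows that symmetry gives dimension-free relative bounds for the eigenvalues of diagonally dominant matrices. Bounds of this kind rest on the semidefinite order, which gives no relative information on off-diagonal entries. Upper bounds on the entries of fractional Laplacians, in terms of the graph distance, are given in \cite{bbds,schweitzer}. The results nearest in spirit concern the localization of electrical flows: the matrix of the absolute values of the symmetrized transfer currents has spectral norm $O(\log^2n)$ \cite{srs}, and in fact $O(\log n)$ \cite{gns}. We also estimate a sum of absolute values over the edges, but we must compare it with a single, possibly tiny, off-diagonal entry.

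Section \ref{sec:prel} translates symmetric triplets into networks and defines the condition number. Section \ref{sec:size} estimates the size of the entries of $A^\alpha$. Section \ref{sec:cond} contains the logarithmic bound and the proof of its optimality. Section \ref{sec:alg} presents the algorithm with its error analysis, and Section \ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Symmetric triplets and networks}

By a {\em network} we mean a connected undirected graph with at least two nodes, a weight $w_e>0$ on each edge, and a {\em mass} $m_k\ge1$ and a {\em leak} $\nu_k\ge0$ at each node. For $e=\{k,l\}$ we write $w_{kl}=w_e$ and $\nabla_e\by=y_k-y_l$, where the choice of sign will never matter. We set $w_{kl}=0$ if $\{k,l\}$ is not an edge. The Laplacian $L$ is the symmetric matrix such that $\by^\top L\by=\sum_ew_e(\nabla_e\by)^2$. Define
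\[
M=\diag(\bm m),\quad\mu=\sum_km_k,\quad K(t)=tM+L+\diag(\bnu),\quad G(t)=K(t)^{-1}.
\]
For $t>0$ the matrix $K(t)$ is a positive definite irreducible M-matrix, so that $G(t)>0$.

A reducible symmetric matrix is block diagonal up to a permutation, and $\bu$, $\bv$ can be multiplied by a common factor. Thus, among symmetric M-matrices, it is enough to consider the following ones.

\begin{assumption}\label{ass}
The M-matrix $A$ is symmetric and irreducible, has order $n\ge2$, and is given by a triplet $(P,\bu,\bv)$ with $\min_ku_k=1$.
\end{assumption}

With such a matrix we associate the network
\[
w_{kl}=p_{kl}u_ku_l,\qquad m_k=u_k^2,\qquad\nu_k=u_kv_k.
\]
If $U=\diag(\bu)$, then $UAU=L+\diag(\bnu)$ and $(tI+A)^{-1}=UG(t)U$. The matrix $A$ is singular if and only if $\bv=0$. For a graph Laplacian we have $\bu=\ones$, $A=L$ and $\mu=n$.

From now on $i\ne j$ are two fixed nodes, and $R=R_{ij}$ is their effective resistance with respect to the weights $w_e$ alone. We use the following standard facts \cite[Ch.~2]{lp}. The number $1/R$ is the minimum of $\by^\top L\by$ subject to $y_i=0$, $y_j=1$. The minimizer $\bff$ satisfies
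\begin{equation}\label{eq:f}
0\le f_k\le1,\qquad L\bff=(\be_j-\be_i)/R.
\end{equation}
Moreover, $R$ is at most the sum of $1/w_e$ along any path from $i$ to $j$, and $1/R$ is at most the total weight of any cut separating $i$ from $j$.

We write $\bg=G(t)\be_i$ and $\bh=G(t)\be_j$, and we often omit the argument $t$.

\begin{lemma}\label{lem:green}
For every network, every $t>0$ and all nodes $k,l$:
\begin{itemize}
\item[(a)] $G_{kl}\le1/(tm_l)$;
\item[(b)] $g_kh_k\le G_{ij}/t$;
\item[(c)] $G_{ij}\le1/(t^2m_im_jR)$;
\item[(d)] if $\bnu=0$, then $G_{ij}\ge1/(\mu t)-R/4$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) This follows from $G(t\bm m+\bnu)=\ones$ and $G>0$.

(b) For $k\ne i,j$, block inversion shows that $G_{ij}-G_{ik}G_{kj}/G_{kk}$ is an entry of the inverse of the M-matrix obtained by deleting row and column $k$ of $K$. Hence $g_kh_k\le G_{ij}G_{kk}$, and this is an equality for $k=i,j$. Now use (a).

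(c) From $K\bg=\be_i$ and \eqref{eq:f} we get
\[
0=\bff^\top K\bg=\sum_k(tm_k+\nu_k)f_kg_k+(g_j-g_i)/R.
\]
Therefore $tm_jg_j\le g_i/R\le1/(tm_iR)$.

(d) Since $\ones^\top K\ones=\mu t$, the Cauchy--Schwarz inequality gives $(\be_i+\be_j)^\top G(\be_i+\be_j)\ge4/(\mu t)$. On the other hand,
\[
(\be_j-\be_i)^\top G(\be_j-\be_i)=\max_{\by}\bigl(2(y_j-y_i)-\by^\top K\by\bigr)\le\max_{y\in\mathbb R}\,(2y-y^2/R)=R.
\]
The difference of the two quadratic forms is $4G_{ij}$.
\end{proof}

\subsection{The condition number of an entry}

Let $0<\alpha<1$, $c_\alpha=\sin(\pi\alpha)/\pi$ and $A^\alpha=(x_{kl})$. We apply the identity $\lambda^\alpha=c_\alpha\int_0^\infty t^{\alpha-1}\lambda(t+\lambda)^{-1}dt$, valid for $\lambda\ge0$, to the eigenvalues of $A$. Since $A(tI+A)^{-1}=I-t(tI+A)^{-1}$, we find that
\begin{equation}\label{eq:int}
x_{ij}=-c_\alpha u_iu_jS,\qquad S=\int_0^\infty t^\alpha G_{ij}(t)\,dt.
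\end{equation}

The {\em condition number} of the entry $x_{ij}$ is
\[
\kappa_{ij}=\lim_{\eps\to0}\,\sup\frac{|\wt x_{ij}-x_{ij}|}{\eps|x_{ij}|},
\]
where $\wt A^\alpha=(\wt x_{kl})$ and the supremum is over the triplets $(\wt P,\bu,\wt\bv)$ that satisfy \eqref{eq:pert} with $\wt P$ {\em symmetric}. These perturbations are exactly the relative perturbations of the numbers $w_e$ and $\nu_k$.

The diagonal entries need no further study. Indeed, $e^{-\eps}A\preceq\wt A\preceq e^\eps A$ in the semidefinite order, and the $\alpha$th power preserves this order \cite[Ch.~V]{bhatia}. Thus
\begin{equation}\label{eq:diag}
e^{-\alpha\eps}\le\wt x_{kk}/x_{kk}\le e^{\alpha\eps}.
\end{equation}

For the off-diagonal entries we start from
\begin{equation}\label{eq:der}
w_e\frac{\partial G_{ij}}{\partial w_e}=-w_e\nabla_e\bg\,\nabla_e\bh,\qquad
\nu_k\frac{\partial G_{ij}}{\partial\nu_k}=-\nu_kg_kh_k\le0.
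\end{equation}
In modulus, these quantities are at most $(\bg^\top K\bg\;\bh^\top K\bh)^{1/2}=(G_{ii}G_{jj})^{1/2}\le1/t$. By Lemma \ref{lem:green}(a) they are also $O(t^{-2})$, locally uniformly in the data. We may thus differentiate $S$ under the integral sign.

The number $\kappa_{ij}$ is the sum of the moduli of the derivatives of $\ln S$ with respect to the logarithms of the weights and of the nonzero leaks. These derivatives add up to $\alpha$, because $S$ is homogeneous of degree $\alpha$. Only those with respect to the weights can be positive. Writing $y_+=\max(y,0)$, we conclude that
\begin{equation}\label{eq:kappa}
\kappa_{ij}=\frac2S\sum_e\Bigl(w_e\frac{\partial S}{\partial w_e}\Bigr)_+-\alpha.
\end{equation}

\section{Size of the entries of the square root}\label{sec:size}

Set $\chi=\alpha(1-\alpha)$ and define $\beta_{ij}$ by
\begin{equation}\label{eq:beta}
S=\chi^{-1}R^{-\alpha}e^{-\beta_{ij}},\quad\hbox{that is,}\quad
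|x_{ij}|=\frac{c_\alpha u_iu_j}{\chi R_{ij}^{\alpha}}\,e^{-\beta_{ij}}.
\end{equation}

\begin{theorem}\label{thm:size}
Under Assumption \ref{ass} we have $\beta_{ij}\ge0$. If $A$ is singular, then also
\[
\beta_{ij}\le\beta_*:=(1+\alpha)\ln\mu+\ln\frac{1+\alpha}{4^\alpha(1-\alpha)},\qquad\mu=\|\bu\|_2^2.
\]
In particular, \eqref{eq:intro} holds for the Laplacian of any connected undirected graph.
\end{theorem}
\begin{proof}
Parts (a) and (c) of Lemma \ref{lem:green} give
\begin{equation}\label{eq:env}
G_{ij}(t)\le\min\Bigl(\frac1t,\frac1{t^2R}\Bigr),
\end{equation}
whence $S\le R^{-\alpha}(\frac1\alpha+\frac1{1-\alpha})=R^{-\alpha}/\chi$. If $A$ is singular, part (d) gives
\[
S\ge\int_0^{4/(\mu R)}t^\alpha\Bigl(\frac1{\mu t}-\frac R4\Bigr)dt=\frac{4^\alpha}{\alpha(1+\alpha)}\,\mu^{-1-\alpha}R^{-\alpha}.\qedhere
\]
\end{proof}

\begin{remark}\rm
Neither constant in \eqref{eq:intro} can be improved by a factor $2$. For $n=2$ we have $|x_{12}|=(2R)^{-1/2}$. For two farthest nodes of an unweighted cycle of odd length $n$, we have $R=(n^2-1)/(4n)$ and $|x_{ij}|=\tan(\pi/n)/n$ \cite[Ex.~4.5]{schweitzer}, so that the ratio between $|x_{ij}|$ and its lower bound tends to $3\pi^2/16<2$.
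\end{remark}

\begin{remark}\rm
For a connected unweighted undirected graph we have $R<n$, so all the entries of $A^{1/2}$ exceed $\frac{8}{3\pi}n^{-2}$ in modulus. Entries as small as those found in \cite[Test~1]{bimm}, for an unweighted directed graph, cannot occur.
\end{remark}

\section{A logarithmic bound for the condition number}\label{sec:cond}

In view of \eqref{eq:der} and \eqref{eq:kappa}, we have to estimate
\[
D(t)=\frac2{G_{ij}}\sum_e\bigl(-w_e\nabla_e\bg\,\nabla_e\bh\bigr)_+.
\]
The Cauchy--Schwarz inequality bounds $D(t)$ by twice the ratio $(G_{ii}G_{jj})^{1/2}/G_{ij}$. We first replace this ratio with its logarithm, and then we integrate with respect to $t$.

\subsection{Sensitivity of the resolvent}

The proof below uses two known tools. One is the discrete Wronskian of $\bg$ and $\bh$, a flow of the same type as the effective current of transition path theory \cite{msv}. The other is the estimate of a resistance by random paths, due to Berman and Konsowa \cite{bk}, of which we prove the form that we need.

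\begin{lemma}\label{lem:flow}
For every network and every $t>0$, the number $\Phi=\ln(G_{ii}G_{jj}/G_{ij}^2)$ is positive, and
\begin{align}
D(t)&\le\Phi/2,\label{eq:D1}\\
D(t)&\le\Phi/2+2+\ln\Phi-\ln(tR).\label{eq:D2}
\end{align}
\end{lemma}
\begin{proof}
We have $\Phi>0$ since $G$ is positive definite. Define
\[
\theta_{kl}=w_{kl}(g_kh_l-g_lh_k)/G_{ij},\qquad\phi_k=\ln(g_k/h_k).
\]
Since $K-L$ is diagonal,
\[
G_{ij}\sum_l\theta_{kl}=h_k(L\bg)_k-g_k(L\bh)_k=h_k(K\bg)_k-g_k(K\bh)_k.
\]
The right-hand side is $G_{ij}$ for $k=i$, is $-G_{ij}$ for $k=j$, and is zero otherwise. Thus $\theta$ is a unit flow from $i$ to $j$.

Orient each edge $e=\{k,l\}$ so that $d_e:=\phi_k-\phi_l\ge0$, and set $\theta_e=\theta_{kl}$. Then $\theta_e\ge0$, with equality if and only if $d_e=0$. The flow has no directed cycle, since $\phi$ strictly decreases along it. Hence it is a convex combination of directed paths from $i$ to $j$. In other words, there is a random path $\gamma$ from $i$ to $j$ that contains each edge $e$ with probability $\theta_e$. Along every such path,
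\[
\sum_{e\in\gamma}d_e=\phi_i-\phi_j=\Phi.
\]

For an oriented edge $e$, put $a=g_kh_l$ and $b=g_lh_k$, so that $\ln(a/b)=d_e$. The arithmetic-geometric mean inequality yields
\[
-\nabla_e\bg\,\nabla_e\bh=a+b-g_kh_k-g_lh_l\le a+b-2\sqrt{ab}=(a-b)\tanh(d_e/4).
\]
It follows that
\begin{equation}\label{eq:tanh}
D(t)\le2\sum_e\theta_e\tanh(d_e/4)=2\,\E\sum_{e\in\gamma}\tanh(d_e/4).
\end{equation}
Since $\tanh y\le y$ for $y\ge0$, this proves \eqref{eq:D1}.

Now let $d_*$ be the largest $d_e$ along $\gamma$. Using $\tanh y\le1$ for one edge where it is attained, we deduce from \eqref{eq:tanh} that
\begin{equation}\label{eq:dstar}
D(t)\le\Phi/2+2-\E\,d_*/2.
\end{equation}
It remains to bound $\E\,d_*$ from below. By Lemma \ref{lem:green}(b) we have $\sqrt{ab}\le G_{ij}/t$, so that
\[
\frac{\theta_e}{w_e}=\frac{2\sqrt{ab}\,\sinh(d_e/2)}{G_{ij}}\le\frac{d_e\exp(d_e/2)}t,
\qquad\sum_{e\in\gamma}\frac{\theta_e}{w_e}\le\frac{\Phi\exp(d_*/2)}t.
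\]
For the vector $\bff$ of \eqref{eq:f}, the Cauchy--Schwarz inequality then gives
\[
1\le\Bigl(\sum_{e\in\gamma}|\nabla_e\bff|\Bigr)^2\le\frac{\Phi\exp(d_*/2)}t\sum_{e\in\gamma}\frac{w_e(\nabla_e\bff)^2}{\theta_e}.
\]
The expectation of the last sum is at most $\bff^\top L\bff=1/R$. Taking logarithms and then expectations, and using Jensen's inequality, we obtain $0\le\ln\Phi+\E\,d_*/2-\ln(tR)$. Together with \eqref{eq:dstar}, this proves \eqref{eq:D2}.
\end{proof}

\begin{remark}\rm
If $A$ is nonsingular, the proof of \eqref{eq:D1} also works for $t=0$. The inverse $Z=A^{-1}$ is homogeneous of degree $-1$. Hence, under symmetric perturbations, the entry $z_{ij}$ has condition number at most $1+\ln(\sqrt{z_{ii}z_{jj}}/z_{ij})$. In the symmetric case, therefore, the factor in \eqref{eq:classic} can be approached only by entries that are exponentially small relative to the diagonal.
\end{remark}

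\subsection{Sensitivity of the fractional powers}

We can now bound the condition number of an entry in terms of its size. Neither $n$ nor the singularity of $A$ appears in the statement.

\begin{theorem}\label{thm:main}
Let $A$ satisfy Assumption \ref{ass}, let $0<\alpha<1$ and $i\ne j$, and let $\beta=\beta_{ij}$ be given by \eqref{eq:beta}. The condition number of $(A^\alpha)_{ij}$ under symmetric perturbations satisfies
\[
\kappa_{ij}\le\beta+(1+\alpha)\ln(1+\beta)+C_\alpha,\qquad C_\alpha=1+\alpha+\alpha\ln\frac{4-2\alpha}{1-\alpha}.
\]
\end{theorem}
\begin{proof}
Introduce the variable $s=\ln(tR)$ and the functions
\[
q(s)=t^{1+\alpha}G_{ij}(t)/S,\qquad\Lambda(s)=-\ln\bigl(tG_{ij}(t)\bigr).
\]
By \eqref{eq:int}, $q$ is a probability density on $\mathbb R$, and we denote by $\langle\cdot\rangle$ the mean with respect to it. Equations \eqref{eq:der} and \eqref{eq:kappa} imply that $\kappa_{ij}\le\langle D\rangle-\alpha$.

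By Lemma \ref{lem:green}(a) we have $0<\Phi\le2\Lambda$. Combining \eqref{eq:D1} and \eqref{eq:D2} with coefficients $1-\alpha$ and $\alpha$, we get $D\le\Lambda-\alpha s+\alpha(2+\ln2\Lambda)$. By Jensen's inequality,
\begin{equation}\label{eq:mean}
\kappa_{ij}\le\langle\Lambda-\alpha s\rangle+\alpha+\alpha\ln\bigl(2\langle\Lambda\rangle\bigr).
\end{equation}
The coefficients were chosen so that the first mean is essentially the entropy of $q$. In fact, \eqref{eq:beta} gives
\begin{equation}\label{eq:ent}
\Lambda-\alpha s=-\ln q+\beta+\ln\chi.
\end{equation}

To bound this entropy, let $\psi(s)=\max(-\alpha s,(1-\alpha)s)$. Inequality \eqref{eq:env} reads $q\le\chi e^{\beta-\psi}$. For $y\ge0$, the integral of $\chi e^{-\psi}$ over the set $\{\psi>y\}$ is $e^{-y}$. Hence
\[
\langle\psi\rangle\le\int_0^\infty\min(1,e^{\beta-y})\,dy=1+\beta.
\]
With $\lambda=1/(1+\beta)$, the function $q_1=\lambda\chi e^{-\lambda\psi}$ is a probability density. Jensen's inequality gives $\langle\ln(q_1/q)\rangle\le0$, and so
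\[
\langle-\ln q\rangle\le\lambda\langle\psi\rangle-\ln\lambda-\ln\chi\le1+\ln(1+\beta)-\ln\chi.
\]
From \eqref{eq:ent} we deduce that
\[
\langle\Lambda-\alpha s\rangle\le\beta+1+\ln(1+\beta).
\]
The right-hand side is at most $2(1+\beta)$. Since $s\le\psi/(1-\alpha)$, we also have
\[
\langle\Lambda\rangle\le2(1+\beta)+\frac\alpha{1-\alpha}(1+\beta)=\frac{2-\alpha}{1-\alpha}(1+\beta).
\]
Substituting the last two bounds in \eqref{eq:mean} completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
Let $A$ be singular and satisfy Assumption \ref{ass}, and let $0<\alpha<1$. With $\beta_*$ as in Theorem \ref{thm:size}, set
\[
\kappa_*=\beta_*+(1+\alpha)\ln(1+\beta_*)+C_\alpha.
\]
If $\wt A$ has the triplet $(\wt P,\bu,0)$, where $\wt P$ is symmetric and $e^{-\eps}P\le\wt P\le e^\eps P$ for some $\eps>0$, then
\[
e^{-\kappa_*\eps}\le(\wt A^\alpha)_{kl}/(A^\alpha)_{kl}\le e^{\kappa_*\eps}\qquad\hbox{for all }k,l.
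\]
For the square root of a Laplacian, $\beta_*=\ln(\frac32n^{3/2})$ and $\kappa_*\le\beta_*+\frac32\ln(1+\beta_*)+2.4$.
\end{corollary}
\begin{proof}
The diagonal entries are covered by \eqref{eq:diag}. For the others, consider the weights $w_e^{1-z}\wt w_e^{\,z}$, $0\le z\le1$. All these networks have the same masses and no leaks. By Theorems \ref{thm:size} and \ref{thm:main}, they have $\kappa_{ij}\le\kappa_*$. Hence $|d\ln S/dz|\le\kappa_*\eps$, and it is enough to integrate with respect to $z$.
\end{proof}

\begin{remark}\rm
Errors in $\bu$ are harmless as well. Suppose that, in addition, each $u_k$ changes by a factor between $e^{-\eps}$ and $e^\eps$. Then $\ln w_e$ changes by at most $3\eps$, while $\ln m_k$ and $\ln(u_iu_j)$ change by at most $2\eps$. As a function of the masses, $S$ is decreasing and homogeneous of degree $-1-\alpha$. Changing first the weights and then the masses, we find that $|\ln(\wt x_{ij}/x_{ij})|\le(3\kappa_*+4+2\alpha)\eps$.
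\end{remark}

\subsection{Optimality}\label{sec:opt}

Let $T$ denote the Laplacian of an unweighted path. Two examples, where $T$ has order $n$, show that singularity and symmetry are both needed for a logarithmic bound.

The symmetric nonsingular matrix $A=I+\delta T$ has a triplet with $\bu=\bv=\ones$. The binomial series gives $x_{1n}=\binom{\alpha}{n-1}(-\delta)^{n-1}+O(\delta^n)$, an analytic function of $\delta$. Thus $d\ln|x_{1n}|/d\ln\delta\to n-1$ as $\delta\to0$, and \eqref{eq:kappa} yields $\kappa_{1n}\ge2n-2-\alpha-o(1)$.

Next, take $A=T$. Multiply the superdiagonal of $P$ by $e^\eps$ and the subdiagonal by $e^{-\eps}$, keeping $\bu=\ones$ and $\bv=0$. By Cramer's rule, the two corner entries of $(tI+\wt A)^{-1}$ have ratio $e^{2(n-1)\eps}$ for every $t$. The same is then true of $\wt x_{1n}$ and $\wt x_{n1}$. Since $x_{1n}=x_{n1}$, one of these entries amplifies this nonsymmetric perturbation by at least $n-1$.

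We now show that the leading constant of $\kappa_*$ is exact. The extremal graph is a path whose two halves leak into two heavy reservoirs. The direct contribution to $x_{ij}$ decays exponentially with the length of the path, and it dominates until it reaches the level $n^{-1-\alpha}$ of the contribution through the reservoirs.

\begin{theorem}\label{thm:lower}
Fix $0<\alpha<1$. For every sufficiently large $n$, there is a connected weighted undirected graph with $n$ nodes whose Laplacian satisfies
\[
\kappa_{ij}\ge(1+\alpha)\ln n-8\ln\ln n-O(1)
\]
for some $i\ne j$. Consequently, the supremum of $\kappa_{ij}$ over all such Laplacians and all $i\ne j$ is $(1+\alpha)\ln n+O(\ln\ln n)$. The implied constants depend only on $\alpha$.
\end{theorem}
\begin{proof}
Set
\[
\ell=\ln n,\quad\delta=\ell^{-2},\quad N=\Bigl\lfloor\frac\ell2\bigl((1+\alpha)\ell-8\ln\ell\bigr)\Bigr\rfloor,\quad\sigma=\frac{2N}\ell,
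\]
so that $\sigma=(1+\alpha)\ell-8\ln\ell+o(1)$ and $N\le\ell^2$.

Consider the following network with $\bnu=0$. The nodes $1,\ldots,2N$ have unit mass and form a path whose edges have weight $e^z$, where $0\le z\le1/\ell$. Two further nodes $a,b$ have integer masses $m_a,m_b\ge n/3$, with $m_a+m_b=n-2N$. Edges of weight $\delta$ join $1,\ldots,N$ to $a$, and $N+1,\ldots,2N$ to $b$. Take $i=1$ and $j=2N$, and let $S(z)$ be the integral in \eqref{eq:int}.

Let $G^0=((t+\delta)I+e^zT)^{-1}$, where $T$ now has order $2N$. Block inversion of $K(t)$ gives
\begin{equation}\label{eq:split}
G_{ij}=G^0_{ij}+\sum_{c,d\in\{a,b\}}H_{ic}G_{cd}H_{jd},
\end{equation}
where $H_{ka}=\delta\sum_{l\le N}G^0_{kl}$ and $H_{kb}=\delta\sum_{l>N}G^0_{kl}$. In particular, $S(z)\ge S^0(z):=\int_0^\infty t^\alpha G^0_{ij}\,dt$.

{\em The direct term.} For $\zeta=4\sinh^2(\xi/2)$ with $\xi>0$, substitution in the three-term recurrence shows that
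\begin{equation}\label{eq:path}
\bigl((\zeta I+T)^{-1}\bigr)_{k,2N}=\frac{\cosh((k-\frac12)\xi)}{2\sinh(\xi/2)\sinh(2N\xi)}.
\end{equation}
For $k=1$ this is $F(\zeta)=1/(2\tanh(\xi/2)\sinh(2N\xi))$. Since $\xi\le\sqrt\zeta$ and $\zeta\,d\xi/d\zeta=\tanh(\xi/2)=\sqrt{\zeta/(\zeta+4)}$, we have
\[
F(\zeta)\ge e^{-2N\sqrt\zeta},\qquad-\zeta F'(\zeta)/F(\zeta)\ge2N\sqrt{\zeta/(\zeta+4)}.
\]
Now $G^0_{ij}=e^{-z}F(\zeta)$ with $\zeta=e^{-z}(t+\delta)\ge e^{-1/\ell}\ell^{-2}$. The second inequality gives $\partial\ln G^0_{ij}/\partial z\ge\sigma/2-O(1)$, uniformly in $t$ and $z$. Hence
\begin{equation}\label{eq:slope}
\ln S^0(1/\ell)-\ln S^0(0)\ge(\sigma/2-O(1))/\ell.
\end{equation}
For $t\le\ell^{-3}$ we have $2N\sqrt{t+\delta}\le\sigma+1$. The first inequality then gives, for some constant $c_0>0$,
\[
S^0(0)\ge e^{-\sigma-1}\int_0^{\ell^{-3}}t^\alpha dt\ge c_0\,\ell^2n^{-1-\alpha}.
\]

{\em The other terms, for $z=0$.} Since $T\ones=0$, we have $H_{ka}+H_{kb}=\delta/(t+\delta)\le1/(1+t)$. Summing \eqref{eq:path} over $k\le N$, with $\zeta=t+\delta$, we obtain
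\[
H_{ib}=H_{ja}=\frac{\delta}{2(t+\delta)\cosh(N\xi)}\le\frac{O(e^{-\sigma/2})}{1+t},
\]
because $N\xi\ge2N\operatorname{arsinh}(\frac1{2\ell})=\sigma/2-o(1)$. By Lemma \ref{lem:green}(a), $G_{aa},G_{bb}\le3/(nt)$. Thus the terms of \eqref{eq:split} with $c=d$ contribute to $S(0)$ at most
\[
O(e^{-\sigma/2}/n)=O(\ell^4n^{-(3+\alpha)/2})=o(n^{-1-\alpha}).
\]
The edges at $a$ form a cut, so $1/R_{ab}\le N\delta\le1$. Parts (a) and (c) of Lemma \ref{lem:green} give $G_{ab}\le\min(3/(nt),9/(nt)^2)$. Thus the terms with $c\ne d$ contribute at most $2(3/n)^{1+\alpha}/\chi$.

Altogether, $S(0)\le(1+O(\ell^{-2}))S^0(0)$. Since $S(1/\ell)\ge S^0(1/\ell)$, inequality \eqref{eq:slope} holds with $S$ in place of $S^0$.

{\em Reduction to unit masses.} For $c=a,b$, give the node $c$ unit mass and attach to it $m_c-1$ pendant nodes of unit mass, by edges of weight $\Omega$. The new graph has $n$ nodes. Eliminating the pendant nodes from $K(t)$ produces the former matrix, with $tm_c$ replaced by $t+(m_c-1)t\Omega/(t+\Omega)$. Hence $G_{ij}(t)$ tends to its former value as $\Omega\to\infty$. The resistance $R_{ij}$ does not depend on $\Omega$, so the integrals also converge, by \eqref{eq:env} and dominated convergence.

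For large $\Omega$, the new graph therefore satisfies $\ln S(1/\ell)-\ln S(0)\ge(\sigma/2-O(1))/\ell$. By the mean value theorem, $d\ln S/dz\ge\sigma/2-O(1)$ for some $z$. This derivative is the sum of $S^{-1}w_e\,\partial S/\partial w_e$ over the edges of the path, so \eqref{eq:kappa} gives $\kappa_{ij}\ge\sigma-O(1)$. The statement on the supremum follows from this and Corollary \ref{cor:main}.
\end{proof}

\section{Component-wise accuracy from norm-wise approximations}\label{sec:alg}

In this section $\alpha=\frac12$, and $A$ is the Laplacian of a connected undirected graph. By \eqref{eq:intro}, an entry of $A^{1/2}$ can be more than polynomially smaller than $\|A^{1/2}\|_2$ only if the weights are widely spread. We remove the spread by deleting light edges and contracting heavy ones. Reductions of the range of the weights are common in graph algorithms, see for instance \cite[App.~F]{ckp}. What has to be proved is that this one preserves each entry in the relative sense.

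\subsection{Reduction to a single scale}

Let $b_{ij}$ be the largest $b$ such that $i$ and $j$ are joined by a path whose weights are all at least $b$. It is the least weight between $i$ and $j$ in a maximum spanning tree $\mathcal T$.

Given $\Gamma>1$ and an integer $r$, construct the graph $\mathcal G_r$ as follows. Delete the edges of weight less than $\Gamma^{r-1}$ and contract those of weight at least $\Gamma^{r+2}$. Then discard loops and add the weights of parallel edges. The node $[k]$ of $\mathcal G_r$ is the class containing $k$, and its mass is the number of its elements. If $\Gamma^r\le b_{ij}<\Gamma^{r+1}$, then $[i]$ and $[j]$ are distinct nodes of one connected component of $\mathcal G_r$. We regard this component as a network with $\bnu=0$.

\begin{lemma}\label{lem:contract}
Let $\Gamma^r\le b_{ij}<\Gamma^{r+1}$, and let $\wh S$ be the integral in \eqref{eq:int} for the nodes $[i],[j]$ of $\mathcal G_r$. Then
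\[
S\ge\tfrac83n^{-2}b_{ij}^{1/2},\qquad|\wh S-S|\le\tfrac32n^4\Gamma^{-1/4}S.
\]
\end{lemma}
\begin{proof}
Write $b=b_{ij}$. There is a path from $i$ to $j$ with weights at least $b$, so $R\le n/b$, and the first claim follows from Theorem \ref{thm:size}.

The nodes that can be reached from $i$ through edges heavier than $b$ define a cut of weight at most $n^2b/4$. No edge of this cut is contracted. Let $\wh G_{ij}$ denote the entry $([i],[j])$ of the matrix $G(t)$ of the component of $\mathcal G_r$. By \eqref{eq:env}, both $G_{ij}$ and $\wh G_{ij}$ lie between $0$ and $\min(1/t,n^2b/(4t^2))$.

The deletion changes $L$ by at most $2nb/\Gamma$ in the $2$-norm. Thus it changes $G_{ij}$ by at most $2nb/(\Gamma t^2)$.

After the deletion, multiply the weights of the edges to be contracted by $c\ge1$. For any edge $e=\{k,l\}$ with $g_k>g_l$, sum the equations $K\bg=\be_i$ over the nodes where $\bg$ is at least $g_k$. The result is a sum of nonnegative terms which is at most $1$. This shows that $cw_e|\nabla_e\bg|\le1$ on the edges to be contracted, and the same holds for $\bh$. By \eqref{eq:der},
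\[
\Bigl|\frac{dG_{ij}}{dc}\Bigr|\le\sum_{w_e\ge\Gamma^{r+2}}\frac1{c^2w_e}\le\frac{n^2}{c^2b\Gamma}.
\]
Let the columns of $\Pi$ be the indicator vectors of the classes. They span the kernel of the Laplacian of the edges to be contracted. Hence $\Pi^\top K\Pi$ does not depend on $c$, and $G\to\Pi(\Pi^\top K\Pi)^{-1}\Pi^\top$ as $c\to\infty$. The entry $(i,j)$ of this limit is $\wh G_{ij}$. We conclude that
\[
|\wh G_{ij}-G_{ij}|\le\frac{2nb}{\Gamma t^2}+\frac{n^2}{b\Gamma}.
\]
Using this estimate for $b\Gamma^{-1/2}\le t\le b\Gamma^{1/2}$, and the bound from \eqref{eq:env} elsewhere, we get
\[
|\wh S-S|\le\bigl(2+4n+\tfrac23n^2+\tfrac12n^2\bigr)b^{1/2}\Gamma^{-1/4}\le4n^2b^{1/2}\Gamma^{-1/4}.
\]
The second claim now follows from the first.
\end{proof}

\subsection{The algorithm and its error analysis}

For a symmetric matrix $B$ with eigenvalues in $[0,1]$, we use the following form of the Newton--Schulz iteration (compare \cite[Ch.~6]{higham}):
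\begin{equation}\label{eq:ns}
Y_0=Z_0=B,\quad E_k=\tfrac12(3I-Z_k),\quad Y_{k+1}=Y_kE_k,\quad Z_{k+1}=Z_kE_k^2.
\end{equation}

\begin{lemma}\label{lem:ns}
Let $B$ be as above, of order at most $n$, and let $0<\tau<\frac12$. Then $O(\log(1/\tau))$ steps of \eqref{eq:ns}, in fixed-point arithmetic with $O(\log(n/\tau))$ bits, give a matrix $Y$ with $\|Y-B^{1/2}\|_2\le\tau$.
\end{lemma}
\begin{proof}
On an eigenvector of $B$ with eigenvalue $s_0^2$, $0\le s_0\le1$, the exact matrices $Y_k$ and $Z_k$ act as $s_0s_k$ and $s_k^2$, where $s_{k+1}=s_k(3-s_k^2)/2$. This sequence is nondecreasing and stays in $[0,1]$. We have $s_{k+1}\ge\frac{11}8s_k$ if $s_k\le\frac12$, and $1-s_{k+1}\le\frac34(1-s_k)$ otherwise. So $s_0(1-s_k)\le\tau/2$ after $O(\log(1/\tau))$ steps, the case $s_0\le\tau/2$ being trivial.

The exact iterates have norm at most $1$. On the pairs of matrices of norm at most $2$, one step has a Lipschitz constant independent of $n$. Round $B$ and the result of each step to $p$ fractional bits. Each rounding has norm at most $n2^{-p}$, so the accumulated error is at most $\tau^{-O(1)}n2^{-p}$. This is below $\tau/2$ for a suitable $p=O(\log(n/\tau))$.
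\end{proof}

The complete procedure is Algorithm \ref{alg}. In counting its operations we include comparisons, scalar square roots and the extraction of floating-point exponents, and we assume that no overflow or underflow occurs.

\begin{algorithm}
\footnotesize
\textbf{Input:} The weights of a connected undirected graph with Laplacian $A$, and $0<\eps<1$.

\textbf{Output:} An approximation $(\wh x_{kl})$ to $A^{1/2}$.

Let $\Gamma$ be the least power of $4$ such that $\Gamma\ge(6n^4/\eps)^4$, and set $\tau=\eps/(5n^3\Gamma)$\;
Compute a maximum spanning tree $\mathcal T$ and the numbers $b_{ij}$\;
\For{each $r$ such that $[\Gamma^r,\Gamma^{r+1})$ contains a weight of $\mathcal T$}{
Set $\rho=n\Gamma^{1+r/2}$\;
\For{each component of $\mathcal G_r$ with at least two nodes}{
Form its Laplacian $\wh L$, its mass matrix $\wh M$, and $B=\rho^{-2}\wh M^{-1/2}\wh L\wh M^{-1/2}$\;
Compute $Y$ with $\|Y-B^{1/2}\|_2\le\tau$ by means of \eqref{eq:ns}\;
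Set $\wh x_{ij}=\rho\,Y_{[i][j]}/\sqrt{m_{[i]}m_{[j]}}$ for the pairs in the component with $\Gamma^r\le b_{ij}<\Gamma^{r+1}$\;
}}
Set $\wh x_{ii}=-\sum_{j\ne i}\wh x_{ij}$ for $i=1,\ldots,n$.
\caption{\footnotesize Computing $A^{1/2}$ one scale at a time}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $A$ be the Laplacian of a connected undirected graph with $n\ge2$ nodes and positive floating-point weights, and let $0<\eps<1$. Suppose that integer matrices of order $k$ can be multiplied exactly in $O(k^\omega)$ operations, with $\omega\ge2$. Then Algorithm \ref{alg} computes every entry of $A^{1/2}$ with relative error at most $\eps$ in $O(n^\omega\log(n/\eps))$ operations. Outside the exact matrix products, $O(\log(n/\eps))$ significant bits are sufficient. The implied constants do not depend on the weights.
\end{theorem}
\begin{proof}
The masses are at least $1$ and the trace of $\wh L$ is at most $n^2\Gamma^{r+2}=\rho^2$. Hence $B$ has its eigenvalues in $[0,1]$, and Lemma \ref{lem:ns} applies with $\log(1/\tau)=O(\log(n/\eps))$. The entries of $B$ are formed without subtractions, so $O(\log(n/\eps))$ bits give them to the accuracy needed there.

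If $Y$ were exactly $B^{1/2}$, formula \eqref{eq:int} would give $\wh x_{ij}=-\wh S/\pi$. By Lemma \ref{lem:contract}, this differs from $x_{ij}$ by at most $\eps|x_{ij}|/4$. By the same lemma, the error in $Y$ adds at most
\[
\rho\tau\le n\Gamma b_{ij}^{1/2}\tau\le\tfrac{3\pi}8n^3\Gamma\tau|x_{ij}|\le\eps|x_{ij}|/4.
\]
The final scalings and the sums for the diagonal involve no cancellation. Their rounding errors stay within the remaining $\eps/2$.

Concerning the cost, a component of $\mathcal G_r$ with $k\ge2$ nodes contains $k-1\ge k/2$ edges of $\mathcal T$ with weight in $[\Gamma^{r-1},\Gamma^{r+2})$. Each weight lies in three such intervals. Thus the orders of all the matrices $B$ add up to less than $6n$, and each is at most $n$. A step of \eqref{eq:ns} requires three products of integer matrices, so the iterations cost $O(n^\omega\log(n/\eps))$ in total.

The remaining work is $O(n^2\log n)$. Indeed, after sorting the weights and the numbers $b_{ij}$, the classes and components for each of the at most $n-1$ values of $r$ are found from $\mathcal T$ in $O(n)$ operations. Each edge enters at most three matrices $\wh L$, and each entry $\wh x_{ij}$ is written once.
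\end{proof}

\section{Conclusions}\label{sec:conc}

Triplet representations remove the condition number from component-wise perturbation bounds, at the price of a factor of order $n$. For the square root of the Laplacian of a connected undirected graph, with perturbed weights, the worst-case factor is only $\frac32\ln n+O(\ln\ln n)$. The reason is that an entry can be sensitive only if it is small compared with its resistance bound, and singularity limits how small it can be.

The same limit leads to an algorithm whose cost is that of a logarithmic number of matrix products. We regard it as a complexity result: it has not been implemented, and the constants $\Gamma$ and $\tau$ are pessimistic.

Two questions are left open. One is the second-order term in Theorem \ref{thm:lower}. The other is whether a symmetry-preserving implementation of the iterations of \cite{bimm} has rounding errors that grow, like the condition number, only as a power of $\log n$.

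\end{document}
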